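# A Short Convergence Proof for the Linearized Alternating Direction Method of Multipliers with Extension Step

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we give a short proof of the theorem of Shen and Ji that the linearized alternating direction method of multipliers (ADMM) with extension step converges when $\|B^TB\|<4rs$. The proof rests on one inequality between two residuals, obtained by comparing two minimizers. It uses no subdifferential calculus, no maximal monotonicity, no continuity of the iteration map and no rank condition. If the Lagrangian has a saddle point, every infinite sequence of iterates $(y^k,\lambda^k)$ converges. Its limit is a solution provided that the subproblems are solvable there, which the original proof assumes tacitly. We remove a stray factor $rs$ from the printed step size. Examples show that both this correction and the solvability assumption are needed.

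**Keywords:** convex optimization, linearized ADMM, extension step, Fejér monotonicity.

**AMS classification (2010):** 90C25, 65K05

## 1 Introduction

In this paper, we study the two-block convex problem

$$\min\{f(x)+g(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1.1}$$

where $\mathcal X\subset\mathbb R^{n_1}$ and $\mathcal Y\subset\mathbb R^{n_2}$ are convex sets, $f:\mathcal X\to\mathbb R$ and $g:\mathcal Y\to\mathbb R$ are convex functions, $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$ and $b\in\mathbb R^m$. Its Lagrangian is

$$L(x,y,\lambda)=f(x)+g(y)-\lambda^T(Ax+By-b).$$

We call $u=(y,\lambda)$ a *solution*, and write $u\in\Omega^*$, if some $x$ completes it to a saddle point of $L$. This means that $Ax+By=b$ and that $(x,y)$ minimizes $L(\cdot,\cdot,\lambda)$ over $\mathcal X\times\mathcal Y$.

Motivated by total variation deblurring, Shen and Ji [10] proposed to follow each step of the linearized ADMM (LADMM) by an extension step on $u$. Let $r>0$ be the proximal parameter and $1/s>0$ the penalty. Their main result [10, Theorem 3.2] is that the iterates $u^k$ converge to a solution when $\|B^TB\|<4rs$, whereas the classical condition for the LADMM is $\|B^TB\|<rs$.

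Our aim is a simpler proof of this result, over the whole range of parameters and for nonsmooth $f$ and $g$. Two points about its statement have to be settled first.

- **Assumptions.** The argument of [10] takes a point of $\Omega^*$ as given, and it evaluates the LADMM step at a cluster point of the iterates. It thus presumes that the subproblems are solvable at that point. We also assume $\Omega^*\neq\emptyset$. We use solvability at the limit only to identify the limit as a solution.
- **Step size.** In the optimal step size printed in [10], the cross term carries a factor $rs$ which is absent from the underlying inequality [10, (3.24)]. We regard this as a misprint and use the step size which that inequality gives.

The theorem would be false without the solvability assumption, and also with the misprinted step size.

Section 2 discusses the known proofs and the ideas we borrow. Section 3 contains the complete proof. Section 4 gives three small examples on the limits of the statement, and Section 5 concludes.

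## 2 Brief review on existing proofs

The extension step goes back to the modified ADMM of Ye and Yuan [11]. For primal-dual methods, He and Yuan [4] showed by a contraction argument that such correction steps enlarge the range of admissible parameters.

The proof of Shen and Ji [10] is of the same type and has three parts. A lemma bounds a cross term. A theorem then combines four variational inequalities, written with $\nabla f$ and $\nabla g$, into a contraction estimate for a small constant step. A second lemma passes to the limit. This last part uses, without proof, that the residual of the LADMM step is continuous in $u$ and that its zeros are the solutions. Continuity needs an argument, because $A$ is arbitrary and the $x$-iterates may be neither unique nor bounded.

A rigorous route is offered by the general separation and projection theorems of Latafat and Patrinos [6, Theorem 3.1], Giselsson [3, Theorem 2], and Bùi and Combettes [1, Theorem 4.2]. These hold in Hilbert spaces and cover many algorithms. To use them here, one eliminates $x$, proves that the resulting set-valued operator in $(y,\lambda)$ is maximally monotone, and expresses the LADMM step through a resolvent with a nonsymmetric kernel. Their proofs then identify cluster points by the closedness of the graph of a maximally monotone operator. The very short analysis of Lu and Yang [7] addresses a different question, namely ergodic rates for a positive semidefinite preconditioner.

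The ingredients of our proof are known. The auxiliary multiplier $\mu$ below is that of He and Yuan [5]. Comparing two minimizers is the textbook proof that a subdifferential is monotone. The resulting inequality (3.6) is a concrete form of [1, Proposition 3.10(iii)], and a version for consecutive iterates is used for rate estimates in [6, proof of Theorem 3.2]. The distance argument is that of the classical relaxation method [9], and the passage to the limit is a form of Minty's trick [8]. Our contribution is the arrangement: we derive (3.6) directly from the subproblems and use it both for the contraction and for the limit, so that no operator has to be constructed or analyzed.

## 3 The short proof

Given $u=(y,\lambda)$, the LADMM step computes

$$\begin{cases}
\tilde x\in\arg\min\{f(\xi)-\lambda^TA\xi+\frac1{2s}\|A\xi+By-b\|^2\mid \xi\in\mathcal X\},\\[2pt]
\mu=\lambda-\frac1s(A\tilde x+By-b),\\[2pt]
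\tilde y\in\arg\min\{g(\eta)-\mu^TB\eta+\frac r2\|\eta-y\|^2\mid \eta\in\mathcal Y\},\\[2pt]
\tilde\lambda=\lambda-\frac1s(A\tilde x+B\tilde y-b).
\end{cases}\tag{3.2}$$

This is the predicting step of [10, (3.12)], with $\mu$ as an abbreviation. Whenever the minimizers exist, and for any choice of them, we call

$$e=(p,q)\triangleq(y-\tilde y,\ \lambda-\tilde\lambda)$$

a *residual at $u$*. We use the notation

$$G\triangleq\begin{pmatrix}rI&0\\0&sI\end{pmatrix},\qquad \langle u,v\rangle_G\triangleq u^TGv,\qquad \|u\|_G^2\triangleq u^TGu,\qquad Q(e)\triangleq\|e\|_G^2+q^TBp.$$

The method of Shen and Ji reads as follows.

> **Algorithm 1: Linearized ADMM with extension step [10]**
>
> Choose $r,s>0$, $\gamma\in(0,2)$ and $u^0$. For $k=0,1,\dots$:
>
> 1. Compute a residual $e^k$ at $u^k$ by (3.2).
> 2. Set $\alpha_k^*=Q(e^k)/\|e^k\|_G^2$, with $\alpha_k^*=1$ if $e^k=0$.
> 3. Set $u^{k+1}=u^k-\gamma\alpha_k^*e^k$.

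Since $2\sqrt{rs}\,\|p\|\|q\|\le\|e\|_G^2$, we have

$$Q(e)\ge c\|e\|_G^2\quad\text{and}\quad\alpha_k^*\ge c,\qquad\text{where } c\triangleq1-\frac{\|B\|}{2\sqrt{rs}}.\tag{3.3}$$

The condition $\|B^TB\|<4rs$ says exactly that $c>0$.

Convexity enters only through the usual first-order criterion. If $h$ is convex on a convex set $C$ and $\varphi$ is a convex quadratic, then

$$z\text{ minimizes }h+\varphi\text{ on }C\iff z\text{ minimizes }h+\nabla\varphi(z)^T(\cdot)\text{ on }C.\tag{3.4}$$

Indeed, "$\Leftarrow$" holds because $\varphi$ lies above its tangent. For "$\Rightarrow$", compare $z$ with $z+t(w-z)$, where $w\in C$. This gives $0\le t\,[h(w)-h(z)+\nabla\varphi(z)^T(w-z)]+O(t^2)$; divide by $t$ and let $t\downarrow0$.

**Lemma 3.1** *(i) The vector $0$ is a residual at $u$ if and only if $u\in\Omega^*$.*

*(ii) If $e$ is a residual at $u$ and $e'$ is a residual at $u'$, then $\langle u-u',e-e'\rangle_G\ge Q(e-e')$.*

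**Proof:** In terms of $(p,q)$, the quantities in (3.2) are

$$\tilde y=y-p,\qquad \mu=\lambda-q-\tfrac1sBp.$$

The quadratic parts of the two subproblems have gradients $-A^T\mu$ at $\tilde x$ and $-B^T\mu-rp$ at $\tilde y$. Hence, by (3.4), $(p,q)$ is a residual at $u$ if and only if, for some $\tilde x$,

$$A\tilde x+B\tilde y-b=sq\quad\text{and}\quad(\tilde x,\tilde y)\text{ minimizes }L(\xi,\eta,\mu)-rp^T\eta\text{ over }\mathcal X\times\mathcal Y.\tag{3.5}$$

For $(p,q)=0$ this is the definition of $u\in\Omega^*$, which proves (i).

For (ii), let $\Delta$ denote an unprimed quantity minus the primed one. Comparing the minimizer in (3.5) with $(\tilde x',\tilde y')$ gives

$$f(\tilde x)+g(\tilde y)-f(\tilde x')-g(\tilde y')\le rp^T\Delta\tilde y+s\mu^T\Delta q.$$

Adding the same inequality with the two points exchanged, we obtain

$$\begin{aligned}
0&\le r\,\Delta p^T\Delta\tilde y+s\,\Delta\mu^T\Delta q\\
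&=r\,\Delta p^T(\Delta y-\Delta p)+(s\Delta\lambda-s\Delta q-B\Delta p)^T\Delta q\\
&=\langle\Delta u,\Delta e\rangle_G-Q(\Delta e).
\end{aligned}\tag{3.6}$$

This proves (ii). □

The main result now follows.

**Theorem 3.1** *Suppose that $\Omega^*\ne\emptyset$ and $\|B^TB\|<4rs$, and let $\{u^k\}$ be any infinite sequence generated by Algorithm 1. Then $\|u^k-u^*\|_G\to0$ for some $u^*$. If the subproblems in (3.2) are solvable at $u^*$, in particular if they are solvable at every $u$, then $u^*\in\Omega^*$.*

**Proof:** Let $S$ be the set of all points $v$ such that

$$\langle u-v,e\rangle_G\ge Q(e)\qquad\text{for every }u\text{ and every residual }e\text{ at }u.\tag{3.7}$$

For $v\in S$ we have $\langle u^k-v,e^k\rangle_G\ge\alpha_k^*\|e^k\|_G^2$. Expanding the square and using $\alpha_k^*\ge c>0$, we get

$$\begin{aligned}
\|u^k-v\|_G^2-\|u^{k+1}-v\|_G^2&=2\gamma\alpha_k^*\langle u^k-v,e^k\rangle_G-(\gamma\alpha_k^*)^2\|e^k\|_G^2\\
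&\ge\gamma(2-\gamma)c^2\|e^k\|_G^2.
\end{aligned}\tag{3.8}$$

By Lemma 3.1 with $e'=0$, the set $S$ contains $\Omega^*$, so it is nonempty. Thus (3.8) shows that $\{u^k\}$ is bounded and $e^k\to0$.

Choose a convergent subsequence $u^{k_j}\to u^*$. Taking $(u',e')=(u^{k_j},e^{k_j})$ in Lemma 3.1(ii) and letting $j\to\infty$ gives $u^*\in S$. By (3.8), $\|u^k-u^*\|_G$ is nonincreasing. It tends to $0$ along the subsequence, so it tends to $0$.

Finally, if there is a residual $e$ at $u^*$, then (3.7) with $u=v=u^*$ gives $Q(e)\le0$. Hence $e=0$ by (3.3), and $u^*\in\Omega^*$ by Lemma 3.1(i). □

The variable $x$, the matrix $A$ and the functions $f,g$ all cancel in (3.6), before any limit is taken. The limit is therefore taken in an inequality between two polynomials in $(u,e,u',e')$. This is why the proof needs neither bounded $x$-iterates, nor the continuity used in [10], nor the maximal monotonicity used in [1, 3, 6].

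The same proof allows any steps $t_k\in[\varepsilon,\,2\alpha_k^*-\varepsilon]$ in place of $\gamma\alpha_k^*$, with $\varepsilon>0$ fixed. The lower bound in (3.8) then becomes $t_k(2\alpha_k^*-t_k)\|e^k\|_G^2\ge\varepsilon^2\|e^k\|_G^2$. This covers every constant step in $(0,2c)$. In particular it covers the constant step analyzed in [10, Theorem 3.1] and, when $\|B^TB\|<rs$, the classical LADMM, for which $t_k=1$.

## 4 Examples

The examples in this section are not part of the proof. They justify the form in which Theorem 3.1 is stated.

### 4.1 The printed step size

Take $\mathcal X=\mathcal Y=\mathbb R$, $f=g=0$, $A=0$, $B=1$ and $b=0$. Then $\Omega^*=\{(0,0)\}$, and (3.2) gives

$$\mu=\lambda-y/s,\qquad p=-\mu/r,\qquad q=(y-p)/s.$$

In our notation, the step size printed in [10] is $(\|e\|_G^2+rs\,q^TBp)/\|e\|_G^2$. Let $r=s=2$, so that $\|B^TB\|<4rs$, and let $u^0=(2,5)$. Then $e^0=(-2,2)$ and the printed step size is $(16-16)/16=0$. With that formula the iteration stays forever at $u^0\notin\Omega^*$, so the factor $rs$ cannot be kept.

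### 4.2 The constant 4

In the same problem let $r=s=\frac12$, so that $\|B^TB\|=4rs$, and let $u^0=(1,1)$. Then $e^0=(2,-2)$ and $Q(e^0)=4-4=0$. Algorithm 1 stays at $u^0\notin\Omega^*$. Hence the strict inequality in Theorem 3.1 cannot be relaxed.

### 4.3 Solvability of the subproblems

Chen, Sun and Toh [2] showed that a saddle point does not guarantee solvable ADMM subproblems, and they gave mild sufficient conditions. Solvability along the iterates alone does not guarantee that the limit is a solution either, even for closed sets and smooth functions.

Take $\mathcal X=\{x\in\mathbb R^2\mid x_1\ge\exp(x_2)\}$, $\mathcal Y=\mathbb R$, $f=g=0$ and the constraint $x_1-y=0$. Then $\Omega^*=\{(y,0)\mid y>0\}$. Let $r=s=1$ and $\gamma=\frac12$. At $u=(0,\lambda)$ with $\lambda>0$, step (3.2) gives $\tilde x_1=\lambda$ and $\mu=\tilde y=\tilde\lambda=0$, so $e=u$ and $\alpha^*=1$. Starting from $u^0=(0,1)$, we obtain

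$$u^k=(0,2^{-k})\to(0,0)\notin\Omega^*.$$

So the solvability assumption cannot be dropped. By Lemma 3.1(i), solvability at $u^*$ is in fact necessary for $u^*\in\Omega^*$.

## 5 Conclusions

In this paper, we have reproved the convergence theorem of Shen and Ji for all $\gamma\in(0,2)$ and $\|B^TB\|<4rs$, with the step size misprint corrected and with the saddle point and solvability assumptions made explicit. One inequality between two residuals does all the work. Applied at a solution, it gives the contraction. Applied along a convergent subsequence, it shows that the whole sequence converges and that any residual at the limit is zero.

## References

Statement numbers for [1, 3, 6] refer to the arXiv versions.

[1] M. N. Bùi and P. L. Combettes. Warped proximal iterations for monotone inclusions. *J. Math. Anal. Appl.*, 491:124315, 2020. arXiv:1908.07077.

[2] L. Chen, D. Sun, and K.-C. Toh. A note on the convergence of ADMM for linearly constrained convex optimization problems. *Comput. Optim. Appl.*, 66:327–343, 2017. arXiv:1507.02051.

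[3] P. Giselsson. Nonlinear forward-backward splitting with projection correction. *SIAM J. Optim.*, 31(3):2199–2226, 2021. arXiv:1908.07449.

[4] B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.*, 5(1):119–149, 2012.

[5] B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.*, 50(2):700–709, 2012.

[6] P. Latafat and P. Patrinos. Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators. *Comput. Optim. Appl.*, 68:57–93, 2017. arXiv:1602.08729.

[7] H. Lu and J. Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.

[8] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29:341–346, 1962.

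[9] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.*, 6:393–404, 1954.

[10] Y. Shen and L. Ji. Partial convolution for total variation deblurring and denoising by new linearized alternating direction method of multipliers with extension step. Technical report, Nanjing, 2017. Optimization Online, https://optimization-online.org/2017/05/5987/.

[11] C. Ye and X. Yuan. A descent method for structured monotone variational inequalities. *Optim. Methods Softw.*, 22(2):329–338, 2007.
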